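# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE KELLEY–SACHS TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short, self-contained proof of the global convergence theorem of Kelley and Sachs for their projected trust region-CG method for parabolic boundary control. As in the original proof, the CG iteration is not preconditioned. Assuming that the gradient is Lipschitz continuous and the reduced Hessians are uniformly bounded, we show that the stationarity measure tends to zero, and in fact that its cubes are summable. No results on gradient projection or from convex analysis are needed.

**Key words.** Trust region methods, bound constraints, global convergence, optimal control

**AMS subject classifications.** 49M15, 65K10, 90C30

## 1. Introduction.

In this paper we simplify the proof of the main global convergence result of Kelley and Sachs [6, Theorem 3.4]. Their method projects a Steihaug CG step [9] onto pointwise bounds, tests the result both for sufficient decrease and for agreement with a quadratic model, and then takes a smoothing step. Their theorem says that the stationarity measure tends to zero along the whole sequence of iterates. The theories in [3], [7], and [10] do not apply directly, because they require a Cauchy-type decrease of the model, which projection can destroy. We know of no proof for this algorithm other than that of Kelley and Sachs.

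The proof in [6] imports a step length theorem for gradient projection [1] and a three-part lemma on projections onto convex sets [10]. It treats the two acceptance tests by separate arguments and combines three restrictions on the radius. We keep its outline, in which small radii give successful gradient projection steps and the decreases in the objective are then summed. Two observations remove most of the work.

- The gradient projection step has an explicit pointwise formula, (3.1), from which every property we need can be read off. This eliminates the lemma from [10].
- The actual and predicted reductions can each be compared with their common linear term, instead of with one another. A single estimate, (3.4), under a single restriction on the radius, then settles both tests. This eliminates the theorem from [1] and the separate analysis of the ratio.

The inequalities that we read off from (3.1) are classical [1], [4], [10], and componentwise reasoning for simple bounds is familiar from [2]. For unconstrained problems, Curtis, Lubberts, and Robinson [5] point out that a radius tied to the current gradient gives convergence of the whole gradient sequence directly. Lower bounds on the radius are studied systematically in [8]. We do not consider the local result [6, Theorem 3.5].

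The control problem is to minimize

$$f(u)=\frac12\int_0^1 (y(u;T,x)-z(x))^2\,dx+\frac{\alpha}{2}\int_0^T u(t)^2\,dt,\qquad \alpha>0, \tag{1.1}$$

over

$$\mathcal U=\{u\in L^\infty[0,T] \mid u_{min}\le u\le u_{max}\ \text{a.e.}\},$$

where $u_{min},u_{max}\in L^\infty[0,T]$. The state solves

$$y_t=y_{xx},\quad y(0,\cdot)=y_0,\quad y_x(t,0)=0,\quad y_x(t,1)=\varphi(y(t,1))+u(t), \tag{1.2}$$

with $\varphi\in C^2(\mathbb R)$ and $\varphi',\varphi''$ bounded. Apart from Assumption 3.1 below, the proof uses only the inequality $f(u)\ge\alpha\|u\|^2/2$.

Throughout, $(\cdot,\cdot)$, $\|\cdot\|$, and $\nabla f$ refer to $L^2[0,T]$, and pointwise statements hold almost everywhere. The projection onto $\mathcal U$ and the stationarity measure are

$$\mathcal Pv=\max(u_{min},\min(v,u_{max})),\qquad \sigma(u)=\|u-\mathcal P(u-\nabla f(u))\|.$$

## 2. Algorithms.

This section restates the method of [6]. Its parameters satisfy

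$$0<\mu_0<\mu_1\le\mu_2<\mu_3<1,\qquad \mu_4,\beta\in(0,1),\qquad 0<\omega_1<1<\omega_2,\qquad \Delta_{max}>0.$$

At the current point $u\in\mathcal U$ we write

$$g=\nabla f(u),\qquad s(\lambda)=\mathcal P(u-\lambda g)-u,\qquad \sigma=\sigma(u)=\|s(1)\|.$$

### 2.1. The Trial Point.

For $\epsilon>0$ the approximate active set of [6, (2.3)] is

$$\mathcal A=\{t\mid u(t)=u_{max}(t),\ g(t)\le-\alpha\epsilon\}\cup\{t\mid u(t)=u_{min}(t),\ g(t)\ge\alpha\epsilon\}.$$

Let $\mathcal I$ be its complement, and let $\mathcal P_{\mathcal A}$ and $\mathcal P_{\mathcal I}$ denote multiplication by the characteristic functions of these sets. The reduced gradient and reduced Hessian are

$$g_{\mathcal I}=\mathcal P_{\mathcal I}g,\qquad \mathcal R=\mathcal P_{\mathcal A}+\mathcal P_{\mathcal I}\nabla^2f(u)\mathcal P_{\mathcal I}.$$

Given a radius $\Delta$, Steihaug's iteration [6, Algorithm 2.3] is applied to $\mathcal Rd=-g_{\mathcal I}$, starting from $d=0$. The trial point is $u_t=\mathcal P(u+d)$. As in the proof in [6], there is no preconditioner; § 4 shows why an arbitrary one cannot be allowed. The forcing term is less than one and the iteration limit permits at least one CG step.

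Only that first step matters here. For $g_{\mathcal I}\neq0$ it returns $d=-\Delta g_{\mathcal I}/\|g_{\mathcal I}\|$ whenever

$$(g_{\mathcal I},\mathcal Rg_{\mathcal I})\le0\qquad\text{or}\qquad \frac{\|g_{\mathcal I}\|^2}{(g_{\mathcal I},\mathcal Rg_{\mathcal I})}>\frac{\Delta}{\|g_{\mathcal I}\|}. \tag{2.1}$$

These are the exits for nonpositive curvature and for leaving the trust region.

The trial point is judged by the ratio $\rho=ared/pred$, where

$$ared=f(u_t)-f(u),\qquad pred=(g,u_t-u)+\tfrac12(u_t-u,\mathcal R(u_t-u)),$$

and by the sufficient decrease test

$$-ared\ge\mu_0\,\sigma\,\|s(\hat\lambda)\|,\qquad \hat\lambda=\min(1,\Delta/\|g\|). \tag{2.2}$$

A trial with $pred=0$ is regarded as rejected.

### 2.2. The Complete Algorithm.

The following is [6, Algorithm 2.5] with its three accepting branches written as one. We omit the practical termination tests, which can only truncate the sequence.

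ALGORITHM 2.1. `trmin`. *Given $u_0\in\mathcal U$ and $\Delta\in(0,\Delta_{max}]$, repeat for $k=0,1,\dots$*

1. *Set $u=u_k$ and stop if $\sigma=0$. Choose $\epsilon$ and the forcing term, and set $rflag=0$.*
2. *Compute the trial point $u_t$ for the radius $\Delta$.*
3. *Take the first branch that applies.*
   - (a) **Reject.** *If $\rho<\mu_1$ or (2.2) fails, set $\Delta=\omega_1\Delta$ and $rflag=1$, and return to step 2.*
   - (b) **Enlarge.** *If $\rho\ge\mu_3$, $rflag=0$, and $\Delta<\Delta_{max}$, set $\Delta=\min(\Delta_{max},\omega_2\Delta)$ and return to step 2.*
   - (c) **Accept.** *Keep $u_t$. If $\rho<\mu_2$, set $\Delta=\omega_1\Delta$ for the next iteration.*
4. *Set $u_{k+1}=\mathcal P(u_t-\beta^m\alpha^{-1}\nabla f(u_t))$, with the least integer $m\ge0$ for which*

$$f(u_{k+1})-f(u_t)<-\mu_4\,ared. \tag{2.3}$$

## 3. Convergence Results.

In this section we prove one lemma on small radii and then the convergence theorem.

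### 3.1. Global Convergence.

ASSUMPTION 3.1. *The function $f$ is differentiable on $\mathcal U$, and there is $r\ge1$ such that*

$$\|\nabla f(u)-\nabla f(v)\|\le r\|u-v\|\qquad\text{and}\qquad |(w,\mathcal Rw)|\le r\|w\|^2$$

*for all $u,v\in\mathcal U$, all $w\in L^2[0,T]$, and every $\mathcal R$ used by the algorithm.*

Since $\mathcal U$ is convex, this follows from [6, Assumption 3.1]. The lower bound on $|(w,\mathcal Rw)|$ assumed there is not needed.

Let $b(t)\geq 0$ be the distance from $u(t)$ to the bound toward which $-g(t)$ points. That is, $b=u-u_{min}$ where $g\ge0$, and $b=u_{max}-u$ where $g<0$. By the definition of $\mathcal P$,

$$s(\lambda)=-\operatorname{sign}(g)\,\min(\lambda|g|,\,b)\qquad(\lambda>0). \tag{3.1}$$

Thus $|s(\lambda)|$ is nondecreasing in $\lambda$. On $\mathcal A$ we have $b=0$, so $s(\lambda)=\mathcal P(u-\lambda g_{\mathcal I})-u$. For $0<\lambda\le1$, (3.1) also gives the pointwise bounds

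$$\lambda|s(1)|\le|s(\lambda)|\le\lambda|g_{\mathcal I}|. \tag{3.2}$$

Taking norms in (3.2), and integrating $s(\lambda)^2\le\lambda|g||s(\lambda)|=-\lambda g\,s(\lambda)$, we obtain

$$\sigma\le\|g_{\mathcal I}\|,\qquad \lambda\sigma\le\|s(\lambda)\|,\qquad \|s(\lambda)\|^2\le-\lambda\,(g,s(\lambda))\qquad(0<\lambda\le1). \tag{3.3}$$

LEMMA 3.1. *Let Assumption 3.1 hold, let $\sigma>0$, and set $\kappa=(1-\mu_3)/r$. Then every trial with $\Delta\le\kappa\|g_{\mathcal I}\|$ satisfies both (2.2) and $\rho\ge\mu_3$.*

*Proof.* Put $\lambda=\Delta/\|g_{\mathcal I}\|$, so that $\hat\lambda\le\lambda\le\kappa<1/r\le1$. Since $(g_{\mathcal I},\mathcal Rg_{\mathcal I})\le r\|g_{\mathcal I}\|^2$, condition (2.1) holds. Hence $u_t-u=s$, where $s=s(\lambda)$. By (3.3), the linear decrease $\ell=-(g,s)$ satisfies

$$\ell\ge\|s\|^2/\lambda\ge\sigma\|s\|>0.$$

Set $\theta=(1-\mu_3)/2$. We have $ared+\ell=\int_0^1(\nabla f(u+\tau s)-g,s)\,d\tau$ and $pred+\ell=(s,\mathcal Rs)/2$, so Assumption 3.1 gives

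$$\max(|ared+\ell|,\,|pred+\ell|)\le\frac r2\|s\|^2\le\frac{r\lambda}{2}\,\ell\le\theta\ell. \tag{3.4}$$

Both $-ared$ and $-pred$ therefore lie in $[(1-\theta)\ell,(1+\theta)\ell]$. Since $1-\theta>\mu_0$ and $\lambda\ge\hat\lambda$,

$$\rho\ge\frac{1-\theta}{1+\theta}\ge1-2\theta=\mu_3\qquad\text{and}\qquad -ared\ge(1-\theta)\,\sigma\|s\|\ge\mu_0\,\sigma\|s(\hat\lambda)\|.\qquad\square$$

The next result contains [6, Theorem 3.4].

THEOREM 3.2. *Let Assumption 3.1 hold, and apply Algorithm `trmin`, without preconditioning, to (1.1). Then every iteration is completed in finitely many steps. Either $\sigma(u_k)=0$ for some $k$, or the sequence is infinite, $\sum_k\sigma(u_k)^3<\infty$, and hence*

$$\lim_{k\to\infty}\sigma(u_k)=0.$$

*Proof.* Consider an iteration at $u=u_k$ with $\sigma>0$. The cap $\Delta_{max}$ allows only finitely many enlargements before a rejection, and none occurs after one. By Lemma 3.1 there are only finitely many rejections. So some trial is accepted. Let $\Delta_k$ be the radius with which it was computed, and let $\hat\lambda_k=\min(1,\Delta_k/\|g\|)$.

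Since this trial did not enter branch (b), either $\Delta_k=\Delta_{max}$, or $\rho<\mu_3$, or the preceding trial was rejected at radius $\Delta_k/\omega_1$. Applying Lemma 3.1 in the last two cases, we find

$$\Delta_k\ge\min(\Delta_{max},\,\omega_1\kappa\|g_{\mathcal I}\|). \tag{3.5}$$

By (2.2) and (3.3), $-ared\ge\mu_0\hat\lambda_k\sigma^2>0$. The left side of (2.3) tends to zero as $m\to\infty$, so step 4 terminates, and

$$f(u_k)-f(u_{k+1})\ge-(1-\mu_4)\,ared\ge(1-\mu_4)\mu_0\,\hat\lambda_k\,\sigma(u_k)^2. \tag{3.6}$$

In particular $\alpha\|u_k\|^2/2\le f(u_k)\le f(u_0)$. As $\nabla f$ is Lipschitz continuous, there is $G>0$ with $\|\nabla f(u_k)\|\le G$ for all $k$. Set $\gamma=\min(\Delta_{max}/G,\,\omega_1\kappa)<1$. Since $\sigma\le\|g_{\mathcal I}\|\le\|g\|\le G$, (3.5) gives

$$\hat\lambda_k\ge\gamma\,\|g_{\mathcal I}\|/\|g\|\ge\gamma\,\sigma(u_k)/G. \tag{3.7}$$

Insert this in (3.6), sum over $k$, and use $f\ge0$:

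$$\sum_k\sigma(u_k)^3\le\frac{G\,f(u_0)}{(1-\mu_4)\,\mu_0\,\gamma}.\qquad\square$$

### 3.2. Remarks.

The bound (3.5) takes the place of $\Delta\ge C\|\nabla f(u)\|$ in [6, Theorem 3.3]. The derivation there starts CG from the full gradient, whereas the algorithm starts it from $g_{\mathcal I}$. The two differ whenever $\mathcal A$ has positive measure. We neither use nor assert the bound with the full gradient in that case.

Finiteness of $b$ was never used, so the proof also covers the unconstrained variant in [6], where $u_{min}=-\infty$ and $u_{max}=+\infty$. There $g_{\mathcal I}=g$, so (3.7) gives $\hat\lambda_k\ge\gamma$, and (3.6) gives $\sum_k\sigma(u_k)^2<\infty$.

Linearity of $\mathcal R$ was not used either. The theorem therefore holds with difference approximations to the Hessian-vector products, provided they satisfy the bound in Assumption 3.1.

## 4. An Example.

The CG routine in [6] accepts a preconditioner $M$, although the convergence proof there uses none. We show that with a general symmetric positive definite $M$ the method can fail to complete its first iteration.

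In (1.1)–(1.2) take $\varphi=0$, $y_0=0$, $z=0$, bounds $\pm2$, and $u_0\equiv1$. Then $f$ is a strongly convex quadratic with minimizer $0$, and both Assumption 3.1 and its counterpart in [6] hold. At $u_0$ the set $\mathcal A$ is empty and $\sigma>0$. Choose $v\in L^\infty[0,T]$ with

$$\|v\|=1,\qquad 0<(g,v)<\mu_0\sigma^2/\|g\|,$$

and define

$$Mw=w-\frac{(g,w)}{\|g\|^2}\,g+\frac{(v,w)}{(g,v)}\,v.$$

This operator is symmetric positive definite and $Mg=v$, so the first CG direction is $-v$. For all sufficiently small $\Delta$ we therefore have $u_t=u_0-\Delta v$ and $\hat\lambda=\Delta/\|g\|$. By convexity and (3.3),

$$-ared\le\Delta\,(g,v)<\mu_0\,\hat\lambda\,\sigma^2\le\mu_0\,\sigma\|s(\hat\lambda)\|.$$

Thus (2.2) fails for every small radius. If the initial radius is small, every trial is rejected and the method never leaves the nonstationary point $u_0$.
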